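# Quadratic edge energies for synchronization of smooth nonlinear agents: Euclidean lifts exist on compact sets but need not exist globally

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider networks of identical smooth single-input agents satisfying the Riccati, Killing and integrability conditions under which the edges' Riemannian energy certifies synchronization. We ask whether such an agent can be embedded in a larger one, with a constant input vector, for which this energy is a quadratic form. On every compact set this is possible without changing the feedback. Globally it can fail: an explicit, globally Lipschitz agent of dimension three has no such embedding in any finite dimension, whatever the feedback. For a second three-dimensional agent, both the dimension of the feedback-preserving embeddings and the coupling gain they certify diverge as the compact set grows, while the Riemannian energy certifies a fixed gain on the whole space.

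## 1. Introduction

Many proofs of global synchronization rely on a quadratic form in the differences between the agents' states [1–3]. They apply when the input vector is constant and the drift satisfies a Riccati-type inequality in a constant metric. More recent works [4,5], following [6], allow a state-dependent metric and a state-dependent input vector field. Cellier-Devaux, Astolfi and Andrieu [7] extended this approach to leaderless weighted graphs by summing Riemannian energies over the edges. For linear agents their function reduces to the quadratic form $\mathbf x^\top(L\otimes P)\mathbf x$.

In given coordinates, the second class of agents is larger than the first. This does not show that it contains new dynamics, since an agent might be a Euclidean one seen in curvilinear coordinates, or restricted to an invariant submanifold. It is observed in [6] that a contraction metric need not come from a change of coordinates, but this leaves open the existence of another metric which does. The closest results we know are those of Yi and Manchester [8]. They immerse contractive autonomous systems in stable linear ones, and they treat time-varying systems through time-dependent observables. Changes of coordinates are also used to learn autonomous contractive models [9]. In a network the input of an agent is produced by its neighbours, so a single time-invariant map has to work for all inputs.

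The first objective of this note is to construct such a map. We show that, on every compact set, a smooth agent satisfying the metric conditions of [7] is a subsystem of a finite-dimensional Euclidean agent with the same feedback (Theorem 1). An isometric embedding is not enough, because it controls only short chords. We combine Nash's theorem [10] with positive definite kernels, in the spirit of Schoenberg [11], to make all chords shrink.

The second objective is to determine what is lost. We give an agent satisfying all the hypotheses of [7, Theorem 1] that has no global finite-dimensional Euclidean lift (Theorem 2). We then show that neither the dimension nor the gain in Theorem 1 can be bounded in terms of the state dimension and the constants of the Riemannian conditions (Theorem 3). Both obstructions occur in dimension three, which is the smallest possible.

## 2. Preliminaries and Problem Statement

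Consider an undirected connected graph with $N$ nodes, edges $e=(k_e,l_e)$, weights $w_e>0$ and Laplacian $L=(\ell_{ij})$. Let $\lambda_2$ be the smallest positive eigenvalue of $L$. The agents and the distributed feedback are

$$\dot x_i=f(x_i)+g(x_i)u_i,\qquad x_i\in\mathbb R^n,\quad u_i\in\mathbb R,\tag{1}$$

$$u_i=-\beta\sum_{j=1}^N\ell_{ij}\,\alpha(x_j).\tag{2}$$

Smooth means $C^\infty$. We write $\mathcal L$ for the Lie derivative and $\Delta$ for the difference of a quantity between two points. The positive constants $c,C$ may change from line to line.

A *Euclidean agent* is a system $\dot\xi=F(\xi)+Bu$ on $\mathbb R^m$, with $F$ locally Lipschitz and $B$ constant, such that, for some $\hat\mu,\hat\rho>0$ and all pairs of points,

$$2\langle\Delta\xi,\Delta F\rangle\le\hat\rho\,(B^\top\Delta\xi)^2-2\hat\mu|\Delta\xi|^2.\tag{3}$$

Any constant metric reduces to this case by a linear change of coordinates. Set $a_i=B^\top\xi_i$ and $u=-\beta La$. Summing (3) over the edges shows that $V=\boldsymbol\xi^\top(L\otimes I_m)\boldsymbol\xi$ satisfies

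$$\dot V\le-2\hat\mu V+a^\top(\hat\rho L-2\beta L^2)a\le-2\hat\mu V\qquad\text{if }\ \beta\ge\frac{\hat\rho}{2\lambda_2}.\tag{4}$$

**Definition.** A *Euclidean lift* of (1) on $K\subseteq\mathbb R^n$ consists of a Euclidean agent and a map $T$ into $\mathbb R^m$, of class $C^1$ near $K$ and injective on $K$, such that

$$\frac{\partial T}{\partial x}f=F\circ T,\qquad\frac{\partial T}{\partial x}g=B\qquad\text{on }K.$$

We call $m$ its *dimension* and $\hat\rho$ its *gain*. The lift is *global* if $K=\mathbb R^n$. It *preserves the feedback* if $B^\top T=\alpha$ on $K$.

A lift maps trajectories in $K$ to trajectories of the Euclidean agent, for every input. If it preserves the feedback, then (4) holds for the network (1)–(2) with

$$V=\sum_e w_e\,|T(x_{k_e})-T(x_{l_e})|^2\tag{5}$$

as long as the agents stay in $K$. Our problem is to decide when lifts exist.

## 3. Properties of contractive vector fields

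Let $(M,h)$ be a complete connected smooth Riemannian manifold with distance $d$. Let $X_y$ be a smooth family of vector fields on $M$, where $y$ ranges over a compact interval $I$. For a function on $M\times M$, we denote by $D_y$ its derivative when both arguments follow $X_y$.

**Lemma 1.** *Suppose that $\mathcal L_{X_y}h\preceq-2\mu h$ for some $\mu>0$ and all $y\in I$. For every compact $K\subset M$ there are a smooth map $S:M\to\mathbb R^m$ and $c,\nu>0$ such that $\psi(p,q)=|S(p)-S(q)|^2$ satisfies*

$$\psi\ge c\,d^2,\qquad D_y\psi\le-2\nu\psi\qquad\text{on }K\times K,\ \text{for all }y\in I.$$

**Proof.** By Nash's theorem [10], $M$ has a smooth isometric embedding in some $\mathbb R^D$. We identify $M$ with its image. After scaling $h$ by a constant, we may assume that $K$ lies in the ball of radius $1/2$ about the origin. On $K\times K$ the chord $\delta(p,q)=|p-q|\le1$ is comparable to $d$. All estimates on $D_y$ below are on $K\times K$ and are uniform in $y$.

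Extend the fields $X_y$ smoothly from a neighbourhood of $K$ to $\mathbb R^D$. If $E$ is smooth, symmetric and zero on the diagonal of $\mathbb R^D\times\mathbb R^D$, then so is $D_yE$. The gradient of such a function vanishes on the diagonal. Taylor's formula therefore gives

$$|D_yE|\le C\|E\|_{C^3}\,\delta^2,\tag{6}$$

where the norm is taken over the product of two unit balls.

*Short chords.* For $q=\exp_pv$, we have $D_y\delta^2=\mathcal L_{X_y}h(v,v)+O(|v|^3)$. Hence there is $\varepsilon\in(0,1)$ such that

$$D_y\delta^2\le-\mu\delta^2\qquad\text{if }\delta\le\varepsilon.\tag{7}$$

Take a nonzero, nonnegative, smooth, radially nonincreasing function $\chi$ on $\mathbb R^D$, supported in the ball of radius $\varepsilon/2$. Its Fourier transform is real, radial and analytic, so it vanishes on at most countably many spheres. After a suitable dilation that shrinks the support, we have $\hat\chi(j)\ne0$ for all $j\in\mathbb Z^D$.

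The convolution $\chi*\chi=\kappa(|\cdot|)$ is radially nonincreasing and vanishes outside the ball of radius $\varepsilon$. Its Hessian at zero is $-\int\nabla\chi\nabla\chi^\top\prec0$. By (7), the function $U=\kappa(0)-\kappa(\delta)$ satisfies, for some $\varepsilon_1>0$,

$$D_yU\le0,\qquad\text{and}\qquad D_yU\le-c\,\delta^2\ \text{ if }\delta\le\varepsilon_1.\tag{8}$$

The Fourier series of the $2\pi$-periodization of $\chi*\chi$ gives, on the product of the unit balls,

$$U(p,q)=\sum_{j\in\mathbb Z^D}\kappa_j\big(1-\cos j\cdot(p-q)\big),\qquad\kappa_j=(2\pi)^{-D}\hat\chi(j)^2>0.$$

The series converges in $C^3$. Let $U_J$ denote the sum over $|j|\le J$.

*Long chords.* Transporting a minimizing geodesic by the flow shows that $D_yd\le-\mu d$ wherever the Lipschitz function $d$ is differentiable. Mollify $d$ at scale $t$ in finitely many charts of $M\times M$, and glue with a fixed partition of unity. The result $d_t$ satisfies $D_yd_t\le-\mu d+O(t)$.

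Fix $t$ small. Extend $d_t$ from a neighbourhood of $K\times K$ to a smooth function supported in the product of the unit balls. Symmetrize it, cut it off near the diagonal and multiply it by a constant. This gives a smooth symmetric $W$, zero on the diagonal, with $D_yW\le-1$ if $\delta\ge\varepsilon_1$.

Let $\Theta(p)=(\cos j\cdot p,\ \sin j\cdot p)_{|j|\le J}$. The corresponding partial Fourier sum of the periodization of $W$ has the form $W_J(p,q)=\Theta(p)^\top A\,\Theta(q)$, with $A$ symmetric. Put

$$\widetilde W(p,q)=W_J(p,q)-\tfrac12W_J(p,p)-\tfrac12W_J(q,q)=-\tfrac12\Delta\Theta^\top A\,\Delta\Theta.$$

As $J\to\infty$, $\widetilde W\to W$ in $C^1$. Fix $J$ such that $D_y\widetilde W\le-1/2$ if $\delta\ge\varepsilon_1$. By (6), we also have $D_y\widetilde W\le C\delta^2$ everywhere on $K\times K$.

*Combination.* Choose $\Lambda$ so large that two properties hold. First, by (8),

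$$D_y(\widetilde W+\Lambda U)\le-\tfrac12\delta^2.$$

Second, $\widetilde W+\Lambda U_J$ is a positive semidefinite quadratic form in $\Delta\Theta$. This is possible because $U_J$ is a diagonal form in $\Delta\Theta$ with positive entries $\kappa_j/2$.

By (6), for $J'\ge J$ large and $\eta>0$ small, the function

$$\psi=\widetilde W+\Lambda U_{J'}+\eta\,\delta^2$$

satisfies $D_y\psi\le-\delta^2/4$. It is a finite sum of squared increments of smooth functions, so $\psi=|\Delta S|^2$ for a smooth map $S$. Since $\eta\delta^2\le\psi\le C\delta^2$, the lemma follows. $\square$

## 4. Main Result

We use the conditions of [4,5,7], with smooth data $f,g,P,\alpha$ and $g\not\equiv0$.

**Assumption 1.** There are a symmetric matrix function $P$ and $\mu,\rho,\underline p,\overline p>0$ such that, on $\mathbb R^n$,

$$\mathcal L_fP-\rho Pgg^\top P\preceq-2\mu P,\qquad\underline pI_n\preceq P\preceq\overline pI_n.$$

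**Assumption 2.** On $\mathbb R^n$, we have $\mathcal L_gP=0$ and $\partial\alpha/\partial x=g^\top P$.

**Theorem 1.** *Under Assumptions 1 and 2, the agent (1) has a feedback-preserving Euclidean lift on every compact set $K$. The map $T$ can be chosen smooth and bi-Lipschitz on $K$, and $F$ globally Lipschitz. Consequently, on every undirected connected graph and for every $\beta\ge\hat\rho/(2\lambda_2)$, the quadratic energy (5) satisfies $\dot V\le-2\hat\mu V$ while the agents stay in $K$.*

**Proof.** We first recall the classical splitting produced by a Killing field that is also a gradient. Assumption 2 gives

$$d(g^\top Pg)=d(\mathcal L_g\alpha)=\mathcal L_g(d\alpha)=g^\top\mathcal L_gP=0.$$

Thus $g^\top Pg$ is a positive constant. We normalize it to one by scaling $P,\alpha,\rho$. A constant scaling of $T$ restores the original $\alpha$ at the end.

The field $g$ is bounded, so its flow $\phi_y$ is complete. This flow consists of isometries, and $\alpha\circ\phi_y=\alpha+y$. Moreover, $g$ is $P$-orthogonal to the level sets of $\alpha$. With $M=\alpha^{-1}(0)$, the map $(z,y)\mapsto\phi_y(z)$ is therefore a diffeomorphism from $M\times\mathbb R$ onto $\mathbb R^n$, and in these coordinates

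$$P=h+dy^2,\qquad\alpha=y,\qquad\dot z=f_0(z,y),\qquad\dot y=f_1(z,y)+u.\tag{9}$$

The manifold $(M,h)$ is complete and connected. Assumption 1, restricted to vectors tangent to $M$, gives $\mathcal L_{f_0(\cdot,y)}h\preceq-2\mu h$.

Enclose $K$ in a compact product $K_0\times I$. Apply Lemma 1 to $X_y=f_0(\cdot,y)$ on $K_0$, and define

$$T(z,y)=(S(z),y),\qquad B=(0,\dots,0,1)^\top,\qquad F\circ T=(dS\,f_0,\ f_1).$$

The map $T$ is bi-Lipschitz on $K_0\times I$, so $F$ is well defined and Lipschitz on its image. For two points $(z,y)$ and $(z',y')$, replacing $f_0(z',y')$ by $f_0(z',y)$ costs $O(|\Delta y|)$. Lemma 1 and Young's inequality yield, for $\hat\rho$ large,

$$2\langle\Delta T,\Delta F\rangle\le-2\nu|\Delta S|^2+C|\Delta S||\Delta y|+C(\Delta y)^2\le-\nu|\Delta T|^2+\hat\rho(\Delta y)^2.$$

It remains to extend $F$. We use the correspondence between monotone and nonexpansive maps, as in Minty [12]. Set $G(\xi)=F(\xi)-\frac{\hat\rho}2BB^\top\xi$. It is Lipschitz and satisfies $2\langle\Delta\xi,\Delta G\rangle\le-\nu|\Delta\xi|^2$. For small $\tau>0$, the map $\xi\mapsto\xi+\tau G(\xi)$ is thus $(1-\tau\nu/4)$-Lipschitz.

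By Kirszbraun's theorem [13], a Lipschitz map from a subset of $\mathbb R^m$ into $\mathbb R^m$ extends to $\mathbb R^m$ with the same constant. The resulting extension of $G$ is globally Lipschitz and satisfies $\langle\Delta\xi,\Delta G\rangle\le-\frac\nu4|\Delta\xi|^2$. This is (3) with $\hat\mu=\nu/4$. The last statement follows from (4). $\square$

**Remark 1.** If $n\le2$, then $M$ is a point or a line. Parametrizing it by arc length turns (9) into a global feedback-preserving lift with $m=n$, $\hat\mu=\mu$ and $\hat\rho=\rho$.

**Remark 2.** The Riemannian certificate is global, and it does not need the Lipschitz hypothesis of [7]. By (9), $\alpha$ is affine along a minimizing geodesic $\Gamma:[0,1]\to\mathbb R^n$ joining two agents with inputs $u,u'$. Move $\Gamma(s)$ with the input $(1-s)u+su'$ and differentiate its energy. The upper Dini derivative of the squared $P$-distance then satisfies

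$$D^+d_P^2\le-2\mu\,d_P^2+\rho(\Delta\alpha)^2+2\,\Delta\alpha\,\Delta u.$$

As in (4), $\sum_ew_e\,d_P(x_{k_e},x_{l_e})^2$ decays at rate $2\mu$ when $\beta\ge\rho/(2\lambda_2)$. Solutions exist for all positive times: with the normalization above, $\alpha$ is 1-Lipschitz for $d_P$, and the first variation of length gives

$$D^+d_P(x_i,0)\le\tfrac\rho2d_P(x_i,0)+|f(0)|_P+|u_i|.$$

## 5. Illustration

### 5.1. An agent without a global lift

Consider

$$\dot x_1=-x_1,\qquad\dot x_2=\gamma(x_1,x_2)+\sigma(x_3),\qquad\dot x_3=u,\tag{10}$$

where, with $r=\sqrt{1+x_1^2}$ and $\ell=\log r$,

$$\gamma=-x_2+\tfrac32\,r\sin^2\!\ell\,\arctan\frac{x_2}r,\qquad\sigma(y)=\operatorname{arsinh}(y)\,\sin(\operatorname{arsinh}y).$$

**Theorem 2.** *The agent (10) is analytic and globally Lipschitz, and it satisfies Assumptions 1 and 2 with $\alpha=x_3$. It has no global Euclidean lift of any finite dimension, feedback-preserving or not.*

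**Proof.** The first derivatives of $\gamma$ and $\sigma$ are bounded. Define

$$\varphi(\ell)=\int_0^\ell\Big(\frac{3\sin^2t}{2(1-e^{-2t})}-\frac34\Big)dt,\qquad P=\operatorname{diag}\big(p_1,\ e^{2\varphi(\ell)},\ 1\big),$$

with $p_1>0$ constant. The integrand is smooth at zero and equals $-\frac34\cos2t+O(e^{-2t})$ at infinity, so $\varphi$ is bounded on $[0,\infty)$. Since $\dot\ell=-(1-e^{-2\ell})$, we obtain $\dot\varphi+\partial_2\gamma\le-1/4$. Young's inequality gives

$$v^\top(\mathcal L_fP)v\le-2p_1v_1^2-\tfrac14e^{2\varphi}v_2^2+C(v_1^2+v_3^2),$$

with $C$ independent of $p_1$. Assumption 1 holds with $p_1=C$, $\mu=1/8$ and $\rho=C+1/4$. Assumption 2 is immediate.

Suppose that a global lift exists, and write $z=(x_1,x_2)$, $y=x_3$. Since $\partial_yT=B\ne0$, we have

$$T(z,y)=S(z)+\big(y+\theta(z)\big)B,\qquad S(z)\perp B.$$

The map $S$ is injective because $T$ is. Put $\psi=|\Delta S|^2$ and $X=(-x_1,\gamma)$.

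Fix $z,z'$ and $b_0\in\mathbb R$. Choose $y_k\to\infty$ with $\sigma(y_k)=b_0$, and set $y'_k=y_k+\theta(z)-\theta(z')$. The pair $(z,y_k),(z',y'_k)$ satisfies $B^\top\Delta T=0$. Also $\sigma(y'_k)\to b_0$, because $\sigma'\to0$ at infinity. Passing to the limit in (3) shows that $\psi$ is nonincreasing along $X+b_0e_2$. As $b_0$ is arbitrary, $\psi$ is nonincreasing along $X$ and invariant under simultaneous translations in $x_2$.

These translations induce a continuous one-parameter group of isometries of the affine hull of $S(\mathbb R^2)$. For a suitable origin, such a group is a screw motion $\xi\mapsto e^{\tau J}\xi+\tau b$, with $J$ skew-symmetric and $Jb=0$ (compare [14]). Hence

$$\psi(z,z+\tau e_2)=|b|^2\tau^2+\sum_{k=1}^qA_k(x_1)(1-\cos\omega_k\tau),\tag{11}$$

where the $\omega_k>0$ are distinct and the $A_k\ge0$ are $C^1$.

We claim that $b\ne0$ and that $A=\sum_kA_k$ is bounded for $x_1>0$. If $q=0$, this follows from injectivity, so let $q\ge1$. Along $X$, the separation in (11) obeys $\dot\tau=\gamma(x_1,x_2+\tau)-\gamma(x_1,x_2)$, which tends to $-\tau$ as $x_2\to\infty$. With $x_1=e^s$, the monotonicity of $\psi$ therefore gives, for all real $\tau$,

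$$2|b|^2\tau^2+\tau\sum_k\omega_kA_k\sin\omega_k\tau+\sum_k\frac{dA_k}{ds}(1-\cos\omega_k\tau)\ge0.$$

Let $\zeta$ be an even Schwartz probability density, with variance $v$, whose Fourier transform vanishes near all the $\omega_k$ and all the nonzero $\omega_j\pm\omega_k$. For $a\ge0$, integrate the last inequality against the nonnegative weight $\zeta(\tau-a)\big(1-\frac1q\sum_k\sin\omega_k\tau\big)$. Every term of nonzero frequency integrates to zero, leaving

$$\frac{dA}{ds}\ge\frac a{2q}\sum_k\omega_kA_k-2|b|^2(a^2+v).$$

If $b=0$, letting $a\to\infty$ gives $A=0$, which contradicts injectivity. Taking $a$ to be a small fixed multiple of $A$ gives $dA/ds\ge cA^2-C$. If $A$ were unbounded, it would then blow up at a finite value of $s$. The claim follows, and (11) becomes

$$\psi(z,z+\tau e_2)=|b|^2\tau^2+O(1),\qquad\text{uniformly for }x_1>0.\tag{12}$$

Finally, follow the pair $(x_1,\pm x_2)$ along $X$. It remains symmetric because $\gamma$ is odd in $x_2$. Start with $x_1>0$, $\ell=\pi/2+j\pi$ and $x_2=r/10$. For $0\le t\le1/4$ we have $\sin^2\ell\ge0.93$ and $0<x_2/r\le0.15$, so $\dot x_2\ge x_2/3$. The separation $\tau=2x_2$ thus grows by a factor of at least $e^{1/12}$. For large $j$, (12) shows that $\psi$ increases, a contradiction. $\square$

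### 5.2. The cost of lifting on compact sets

**Theorem 3.** *There is a smooth agent on $\mathbb R^3$ satisfying Assumptions 1 and 2 with $g=e_3$, $\alpha=x_3$, $I_3\preceq P\preceq4I_3$, $\mu=1/4$ and $\rho=9$, which has the following property. For every $m_0$ there is a compact set on which every feedback-preserving Euclidean lift has both $m>m_0$ and $\hat\rho>m_0$.*

By Remark 2, the feedback (2) nevertheless synchronizes this agent globally whenever $\beta\ge9/(2\lambda_2)$.

**Proof.** *The agent.* On $\mathbb R^2$, in polar coordinates, let $h=dr^2+s(r)^2d\vartheta^2$. Here $s$ is smooth and convex, with $s(r)=r$ near zero and $s'=2$ on $[1,\infty)$. Then $I_2\preceq h\preceq4I_2$, and the curvature is nonpositive. Let $o$ be the origin and $\mathbb D_R$ the closed disc of radius $R$.

For a point $a$, set $Z_a(z)=\exp_z^{-1}a$. We use the following standard facts about complete simply connected manifolds of nonpositive curvature [15]: geodesics between points are unique, balls are convex, $\mathcal L_{Z_a}h\preceq-2h$, and $|Z_a-Z_o|_h\le d(a,o)$. The time-$t$ flow of $Z_a$ is the homothety

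$$H_{a,\lambda}(z)=\exp_a(\lambda\exp_a^{-1}z),\qquad\lambda=e^{-t}.$$

For each integer $R\ge1$, let $a_R$ be the point $r=R$, $\vartheta=0$. Let $Y_R=\omega_R(r)\partial_\vartheta$, where $\omega_R$ is smooth and compactly supported, equals $2\pi R$ on $[0,R]$, and satisfies $s|\omega_R'|\le1$. Such a function exists because $\int_1^\infty dr/s=\infty$. Then $\mathcal L_{Y_R}h\preceq h$.

Set $f_0(\cdot,y)=Z_o$ for $y\le0$. As $y$ increases, let $f_0(\cdot,y)$ pass successively through

$$Z_{a_1},\quad Z_o+Y_1,\quad Z_{a_2},\quad Z_o+Y_2,\quad\dots$$

by smooth convex interpolation, pausing at each field. Consecutive fields differ by a bounded field, so we can arrange $|\partial_yf_0|_h\le1$. The agent is

$$\dot z=f_0(z,y),\qquad\dot y=w(z)+u,\qquad w=\sqrt{1+r^2}.$$

For $P=h+dy^2$, the form $\mathcal L_fP$ evaluated on $(v,\eta)$ is at most $-|v|_h^2+4|v|_h|\eta|\le-\frac12|v|_h^2+8\eta^2$. The assumptions hold with the stated constants.

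Choose $y_R\to\infty$ with $f_0(\cdot,y_R)=Z_o+Y_R$. Consider a feedback-preserving lift on $K_R=\mathbb D_R\times[-R,y_R]$. It has the form $T=S(z)+yB$, with $|B|=1$ and $S\perp B$. If $z$ follows $f_0(\cdot,y)$ and $z'$ follows $f_0(\cdot,y')$, then (3) gives, for $\psi=|\Delta S|^2$,

$$\dot\psi\le\hat\rho\,(y-y')^2-2(y-y')\big(w(z)-w(z')\big).\tag{13}$$

In particular, the flows of $Z_o$, $Z_{a_R}$ and $Z_o+Y_R$, which preserve $\mathbb D_R$, do not increase $\psi$.

*Chords are almost a function of the distance.* Let $\bar\psi(p,q)$ be the maximum of $\psi$ over all simultaneous rotations of $(p,q)$. Set $Q(t)=\bar\psi(o,q)$ when $d(o,q)=t$, and $Q(t)=0$ for $t<0$. The flow of $Z_o$ shows that $Q$ is nondecreasing.

Write $H=H_{o,e^{-1/R}}$. This map moves points of $\mathbb D_R$ by at most one. Following $Z_o+Y_R$ and then $Z_o$, for a total time $1/R$, realizes $H$ composed with any chosen rotation. Hence

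$$\bar\psi(Hp,Hq)\le\psi(p,q)\le\bar\psi(p,q).\tag{14}$$

Rotating $a$ to $a_R$, we deduce that $G_{a,\lambda}=H\circ H_{a,\lambda}$ does not increase $\bar\psi$, for any $a\in\partial\mathbb D_R$ and $\lambda\in(0,1]$.

Let $\mathcal Y$ be the union of the three rays $\vartheta=0,\,2\pi/3,\,4\pi/3$, with path distance $d_{\mathcal Y}$. Outside $\mathbb D_1$ the metric is flat with polar angle $2\vartheta$, so $\vartheta$ varies by less than $\pi/2$ along a geodesic segment avoiding $\mathbb D_1$. Segments joining different rays must therefore meet $\mathbb D_1$. It follows that $|d-d_{\mathcal Y}|\le2$, and that any two points of $\mathcal Y$ lie on a complete geodesic meeting $\mathbb D_1$.

We claim that for each $k$ there is $C_k$, independent of $R$ and of the lift, such that for large $R$

$$Q\big(d_{\mathcal Y}(p,q)-C_k\big)\le\psi(p,q)\le Q\big(d_{\mathcal Y}(p,q)+C_k\big),\qquad p,q\in\mathcal Y\cap\mathbb D_{k\sqrt R}.\tag{15}$$

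For the lower bound, start from $(Hp,Hq)$, and pick $p_0\in\mathbb D_1$ on their complete geodesic. Choose $a\in\partial\mathbb D_R$ on this geodesic so that $p_0$ lies between $Hp$ and $a$. Some $H_{a,\lambda}$ with $\lambda=1-O(R^{-1/2})$ sends $Hp$ to $p_0$, and it multiplies the distance of the pair by exactly $\lambda$. Thus $G_{a,\lambda}$ brings the first point into $\mathbb D_1$ and changes the distance by $O(1)$.

Next take $a'\in\partial\mathbb D_R$ diametrically opposite to that point. Some $G_{a',\lambda'}$ with $\lambda'=1-O(1/R)$ sends it to $o$ and moves every point of $\mathbb D_R$ by $O(1)$. Together with (14), this proves the lower bound.

For the upper bound, run the same construction with the inverse maps. The pair $(H^{-1}p,H^{-1}q)$ lies in $\mathcal Y$. On its geodesic, choose $p_0\in\mathbb D_1$ and $a\in\partial\mathbb D_R$ so that $H^{-1}p$ lies between them. Some $G_{a,\lambda}^{-1}$ sends $p$ to $p_0$. With $a'$ on the ray through $p_0$, some $G_{a',\lambda'}^{-1}$ then sends $p_0$ to $o$. The estimates on $\lambda,\lambda'$ are unchanged, and all points stay within $O(\sqrt R)$ of $o$. Hence $(p,q)$ is the image under $G_{a,\lambda}\circ G_{a',\lambda'}$ of a pair $(o,q')$ with $d(o,q')=d_{\mathcal Y}(p,q)+O(1)$. This proves (15).

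*The dimension diverges.* Suppose that $S$ takes values in a fixed $\mathbb R^m$ for infinitely many $R$. The nondecreasing functions $t\mapsto Q(t\sqrt R)/Q(\sqrt R)$ are bounded on bounded intervals, uniformly for large $R$. To see this, split a radial segment into pieces of length at most $\sqrt R/2$, and use (15) and the triangle inequality.

By Helly's selection theorem, a subsequence converges to a nondecreasing function $Q_\infty$ at its continuity points. Choose $t>1$ whose positive integer multiples are all continuity points. For $i=1,2,3$ and $0\le j\le m+1$, let $p^i_j$ be the point at distance $jt\sqrt R$ on the $i$-th ray. Along a further subsequence,

$$\frac{S(p^i_j)-S(o)}{Q(\sqrt R)^{1/2}}\longrightarrow\xi^i_j\in\mathbb R^m.$$

By (15), two limit points that are $l\ge1$ steps apart along $\mathcal Y$ have squared distance $Q_\infty(lt)$.

The $m+2$ points $\xi^1_j$ are affinely dependent, so some $\xi^1_j$ is an affine combination of $\xi^1_{j+1},\dots,\xi^1_{m+1}$. For $i=2,3$, the tuple $(\xi^i_1,\xi^1_0,\dots,\xi^1_{m-j})$ has the same pairwise distances as $(\xi^1_j,\dots,\xi^1_{m+1})$. It therefore satisfies the same affine relation, which forces $\xi^2_1=\xi^3_1$. This contradicts $Q_\infty(2t)\ge1$.

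*The gain diverges.* We may assume $\hat\rho\ge1$. Any four points of a Euclidean space satisfy

$$\sum_{1\le i<j\le3}|\xi_i-\xi_j|^2\le3\sum_{i=1}^3|\xi_i-\xi_0|^2.$$

Apply this to the images of $o$ and of the three points of $\mathcal Y$ at radius $t\le\sqrt R$. By (15), $Q(2t-C_1)\le3Q(t)$. Fix an integer $t_0\ge\max(10C_1,8)$. Then

$$Q(1.9^jt_0)\le3^jQ(t_0)\qquad\text{whenever }1.9^jt_0\le\sqrt R.\tag{16}$$

To bound $Q(t_0)$, start (13) from $(o,o)$, with $y'=0$ and with $y$ at a level where $f_0=Z_{a_{t_0+2}}$. The point $z$ reaches radius $t_0+1$ at time $\log(t_0+2)$. With (14), this gives $Q(t_0)\le C\hat\rho$, where $C$ does not depend on $R$.

For a lower bound, start with $z$ at radius $t\in[8,R]$ and $z'=o$, and take $y=0$, $y'=-t/(2\hat\rho)$. Both points follow $Z_o$. Over one unit of time, the integral of $w(z)-w(o)$ is at least $t(1-e^{-1})-1\ge t/2$. Since $\psi$ stays nonnegative, (13) gives $Q(t)\ge t^2/(4\hat\rho)$.

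Substituting both bounds in (16) yields $\hat\rho^2\ge c\,(1.9^2/3)^j$. We can let $j\to\infty$ as $R\to\infty$, and $1.9^2>3$. $\square$

**Remark 3.** The drift in Theorem 3 is not globally Lipschitz. However, freezing $f_0$ for $y\ge y_R$ gives a globally Lipschitz agent with the same $P,\mu,\rho$ and the same restriction to $K_R$. Indeed, the eigenvalues of $-\nabla Z_a$ are $1$ and $tJ'(t)/J(t)$, where $t=d(\cdot,a)$ and $J$ is the length of a normal Jacobi field vanishing at $a$. For $t\ge t_1=d(a,o)+1$, the function $J$ is affine and increasing, so $tJ'/J\le t/(t-t_1)$. Thus $\nabla Z_a$ is bounded. So is its Cartesian Jacobian, since $Z_a=O(r)$ and the Christoffel symbols are $O(1/r)$. The dimension and the gain are therefore also unbounded over agents satisfying all the hypotheses of [7], with $n,P,\mu,\rho$ fixed.

## 6. Conclusion

On a compact set, every smooth agent satisfying the Riccati, Killing and integrability conditions is a subsystem of a Euclidean agent. Its synchronization is then certified there by a quadratic edge energy, through a map that does not depend on the graph. From dimension three on, the Riemannian energy is nevertheless strictly stronger. It covers agents with no global finite-dimensional lift, and it can certify a gain arbitrarily smaller than that of any feedback-preserving lift.

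The gain estimate in Theorem 3 also applies to lifts with values in a Hilbert space, whereas the proof of Theorem 2 uses finite dimension in an essential way. We do not know whether every globally Lipschitz agent satisfying Assumptions 1 and 2 has a global lift in a Hilbert space.
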